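# Random Admissible-Set Scheduling Can Have Exponential Backlog in Lightly Loaded Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random admissible-set scheduling serves a uniformly chosen feasible set of users in every time slot, and is maximally stable in symmetric networks. We show that its backlog can still be exponentially large in such networks, at arbitrarily light load. We construct a symmetric network with $K$ regions and uniform Poisson traffic in which, at any sufficiently small fixed load, the stationary backlog is $2^{\Omega(K)}$ and nearly all of it lies in a few regions. The order of the exponent is the largest possible. The constraints in this network are closed under taking subsets, but are not pairwise. For pairwise constraints we prove a finite-horizon bound: from an empty start, a symmetric network can starve some regions for $2^{\Omega(K^{1/31})}$ slots.

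## 1 Introduction

This paper concerns the backlog of a wireless system in which users arrive at random locations and leave after transmitting one packet. A set of users is *admissible* if they may transmit together. In each slot, one admissible set is drawn uniformly at random and served. We refer to the users as particles.

Bouman, Borst and van Leeuwaarden [2] introduced this discipline and proved that it is maximally stable in symmetric settings. Their Lyapunov argument uses a partition into $K$ regions, and gives negative drift only beyond a threshold that is exponential in $K$ [2, Lemmas 4.1 and 4.3]. One would expect much more in a symmetric network. No location is at a disadvantage there, and the explanation offered in [2, Section 3] is that the particles spread out over the space. The authors regard this dispersion as plausible, though not obvious.

We show that neither a subexponential backlog nor dispersion follows from symmetry. In our example all regions are equivalent, the load is as small as we like, and a scheduler that ignores the state has bounded mean delay. Under random admissible-set scheduling, a few regions hold exponentially many particles in steady state.

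The known lower bounds for related disciplines have other sources.

- The bounds for random access in [3] come from heavily loaded cliques, or from slow transitions of the activity process. Here the load is light and the served set is sampled afresh in every slot.
- The hardness results of [10] concern polynomial-time algorithms and rest on complexity assumptions. Our bound is unconditional.
- The exponential queues for MaxWeight in [5] are produced by an adversary.
- Flow-aware CSMA [1] uses the same product weights as random admissible-set scheduling. The poorly served links in [1] are those with more conflicts than the others.

Spontaneous oscillation, which drives our example, was found in a different class of queueing networks at high load in [9]. We know of no earlier superpolynomial lower bound for exact sampling with these weights in a symmetric network at fixed load.

Our network has pairs of disjoint schedules that together cover every region but one. Serving one member of a pair makes the other the most attractive, so the system alternates between them and neglects the remaining region. The main difficulty is to show that this alternation cannot be avoided, which a steady-state bound requires. We do so by an averaging argument that uses only the pairwise intersections of the schedules.

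Section 2 describes the model and Section 3 states and interprets the results. Section 4 proves the main theorem, and Section 5 lists open questions. Appendix A collects standard tools. Appendix B contains two deferred proofs and the construction for pairwise constraints.

## 2 Model description

A *network* consists of a set $\mathcal V$ of $K$ regions and a collection of subsets of $\mathcal V$, called *schedules*, that covers $\mathcal V$. A set of particles is admissible if its members lie in distinct regions and these regions all belong to one schedule. The numbers $A_v(t)$ of arrivals to region $v$ in slot $t$ are independent Poisson variables with means $\lambda_v>0$. We put $\lambda=\sum_v\lambda_v$.

Taking the regions to be arcs of the unit circle makes this an instance of the model of [2], with batches of size one.

**System dynamics.** Let $Y(t)$ be the vector of queue lengths before the arrivals of slot $t$, and let $X(t)=Y(t)+A(t)$. Then $Y(t+1)$ is obtained from $X(t)$ by removing an admissible set chosen uniformly at random, the empty set included. We write $|x|=\sum_vx_v$, and $Y$ for a vector with the stationary distribution of $Y(t)$.

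**Weights.** Logarithms are to base 2. In state $x$, put
$$w_v=\log(1+x_v),\qquad w(U)=\sum_{v\in U}w_v,\qquad W=w(\mathcal V).$$
Exactly $2^{w(I)}$ admissible sets lie within a schedule $I$. The total number $Z$ of admissible sets thus satisfies $Z\ge 2^{w(I)}$, and also $Z\ge1+|x|$.

To *serve* $I$ means to remove a uniformly chosen admissible set within $I$. Equivalently, each $v\in I$ independently loses a particle with probability $x_v/(1+x_v)$.

**Load and symmetry.** The load $\rho$ is the least value of $\sum_I\alpha_I$ over all $\alpha_I\ge0$ with $\lambda_v\le\sum_{I\ni v}\alpha_I$ for all $v$. A network is *symmetric* if $\lambda_v=p:=\lambda/K$ for all $v$, and the permutations that preserve the collection of schedules act transitively on $\mathcal V$. In that case $\rho=\lambda/\mu$, where $\mu$ is the largest size of a schedule.

**The Paley network.** Let $q$ be an odd prime and $\chi$ the Legendre symbol modulo $q$. We borrow the set system behind Paley's matrices [7]. Take $\mathcal V=\mathbb Z_q$, equal arrival rates, and the $2q$ schedules
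$$I(s,\sigma)=\{v:\chi(v-s)=\sigma\},\qquad s\in\mathbb Z_q,\quad\sigma=\pm1 .$$
The *partner* of $I=I(s,\sigma)$ is $\bar I=I(s,-\sigma)$. The two are disjoint and cover every region except $s$.

This network is symmetric, with $K=q$ and $\mu=(q-1)/2$. It also satisfies the hypothesis of the symmetric stability result [2, Corollary 3.2]. To see this, cut each arc into $q-1$ equal pieces, one for each schedule containing it, and group the pieces by schedule.

## 3 Main result

**Theorem 3.1.** *There are absolute constants $c,C,p_0>0$ such that the following holds in the Paley network whenever $C\log q\le\lambda\le p_0q$.*

1. $\mathbb P\{|Y|\le2^{c\lambda}\}\le2^{1-c\lambda}$.
2. $\mathbb E\sum_v\log(1+Y_v)\le C\lambda$.
3. *For every $j\ge1$, with probability at least $1-C/j-2^{1-c\lambda}$, the $j$ longest queues contain all but a fraction $2^{-c\lambda/3}$ of the particles.*

Thus the stationary backlog is exponential in the arrival rate, and by Little's law so is the mean delay. At the same time, part 2 and symmetry show that any given region is empty with probability $1-O(\rho)$. The load may even tend to zero: $\lambda=\log^2q$ already gives a backlog that is superpolynomial in $q$.

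The network itself is easy to schedule. Suppose we pick a schedule uniformly at random and remove a particle from each of its nonempty regions. Each region is then offered service with probability at least $1/3$, independently from slot to slot. The mean backlog is $O(\lambda)$ and the mean delay is $O(1)$.

No network with $K$ regions can have an exponent of larger order.

**Proposition 3.2.** *In every network with $K$ regions and load $\rho<1$,*
$$\mathbb E\log(1+|Y|)\le\frac{3K}{1-\rho}.$$

**Corollary 3.3.** *Fix $0<\rho\le p_0$. The supremum of $\mathbb E\log(1+|Y|)$ over networks with load $\rho$ and at most $K$ regions is $\Theta(K)$ as $K\to\infty$. The same is true of the supremum over symmetric networks.*

*Proof.* For the lower bound, apply Theorem 3.1 with a prime $q\in[K/2,K]$ and $\lambda=\rho(q-1)/2$. The upper bound is Proposition 3.2. ∎

The mechanism behind Theorem 3.1 can be seen from a rough calculation. At light load most particles are alone in their region, so serving a schedule removes about half of its particles. If $I$ and $\bar I$ alternate, the one that is due holds about $2\lambda$ particles and the other about $3\lambda/2$. Every other schedule contains half of each, and so holds about $7\lambda/4$. The due schedule therefore offers roughly $2^{\lambda/4}$ times as many admissible sets as any rival. The neglected region $s$ multiplies a rival's count by only $1+X_s$, which is not enough until $X_s$ is exponentially large.

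Admissibility in the Paley network cannot be tested pair by pair. Call a network *pairwise* if its schedules are the maximal independent sets of a conflict graph on $\mathcal V$. Starvation occurs in such networks too, although here our bound is smaller and concerns a finite horizon.

**Theorem 3.4.** *Fix $0<\rho\le1/4$. For infinitely many $K$ there is a symmetric pairwise network with $K$ regions and load $\rho$ that has the following property. Let $Y(0)=0$ and $T=\lceil2^{\rho K^{1/31}/50}\rceil$. With probability tending to one as $K\to\infty$, at least $K^{30/31}$ regions have no departure in the first $T$ slots, and $|Y(T)|\ge T$.*

By a standard embedding, these are instances of the protocol model in high dimension. If $G$ is the adjacency matrix of the conflict graph, place the regions at unit vectors in $\mathbb R^K$ with Gram matrix $\mathrm{Id}+G/K$. Two particles then conflict exactly when their distance is less than $\sqrt2$.

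## 4 Proof

We first prove the upper bounds. They combine a version of the Lyapunov function of [1, 2] with an entropy estimate of the kind used in [8]. Let
$$V(x)=\sum_v\log\big((x_v+1)!\big).$$
Removing a particle from $v$ lowers $V$ by $w_v$. If $A$ is Poisson with mean $a$ and $y\le x_v$, then
$$\mathbb E\log\frac{(y+1+A)!}{(y+1)!}\le a(w_v+1)+\frac{a^2}2. \tag{1}$$
Indeed, the ratio is at most $(y+2)^AA!$, and $\log A!\le A(A-1)/2$.

**Proof of Proposition 3.2 and of Theorem 3.1, part 2.** Let $\theta_v$ be the probability that region $v$ loses a particle in state $x$, and let $h$ be the binary entropy function. The removed set has entropy $\log Z$, so subadditivity gives
$$\log Z\le\sum_v\big(h(\theta_v)+\theta_vw_v\big). \tag{2}$$
Hence $\sum_v\theta_vw_v\ge\log Z-K$. Moreover $\sum_v\lambda_vw_v\le\rho\log Z$ and $\lambda_v\le1$. By (1), the drift of $V(X(t))$ is at most $-(1-\rho)\log Z+3K$. Since $Y(t)\le X(t)$, Lemma A.1 gives positive recurrence and Proposition 3.2.

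In the Paley network, the average of $w(I)$ over all schedules is at least $W/3$, so $\log Z\ge W/3$. We have
$$h(\theta)\le4\theta+\log(17/16)\le4\theta+1/8,$$
and $w_v\ge1$ for nonempty $v$. Thus (2) yields $W/3\le5\sum_v\theta_vw_v+W/8$, that is, $\sum_v\theta_vw_v\ge W/24$. For $p\le1/48$ the drift of $V$ is at most $-W/48+2\lambda$. Hence $\mathbb EW\le96\lambda$ in steady state. ∎

The rest of this section concerns the Paley network. We choose small constants $\delta$, $\epsilon$, $c$ and then a large constant $C$, in that order, and set $p_0=\epsilon$. The constants implicit in $O(\cdot)$ and $\Omega(\cdot)$, as well as $C_1$ and $C_2$ below, do not depend on these choices. Taking $C$ large ensures that $1/q\le1/\lambda\le\epsilon$ and $q^6\le2^{c\lambda}$.

We work with the *two-stage chain*. In slot $t$ it picks a schedule $I_t$ with probability proportional to $2^{w(I_t)}$ and serves it. For $U\subseteq\mathcal V$, define
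$$u(U)=\frac{|U|}q,\qquad m_t(U)=\frac{|\{v\in U:X_v(t)=1\}|}\lambda,\qquad b_t(U)=\frac1\lambda\sum_{v\in U:\,X_v(t)\ge2}w_v .$$
Then $w(U)=\lambda(m_t(U)+b_t(U))$ in state $X(t)$. Put $M_t=m_t(\mathcal V)$, $B_t=b_t(\mathcal V)$, and
$$\eta_t=b_t(I_t)+3\epsilon(1+M_t+B_t).$$

Let $\mathcal U$ be the family of intersections of at most nine sets, each a schedule or the complement of one, with $\mathcal V\in\mathcal U$. Call slot $t$ *regular* if
$$\big|m_{t+1}(U)-m_t(U)+\tfrac12m_t(U\cap I_t)-u(U)\big|\le\eta_t\quad\text{for all }U\in\mathcal U, \tag{3}$$
$$m_t(I_t)\ge m_t(I)-\eta_t\quad\text{for all schedules }I. \tag{4}$$
So in a regular slot, up to the error $\eta_t$, the schedule with the most mass is halved and one unit of uniform mass is added. The next lemma is proved in Appendix B.1.

**Lemma 4.1.** *In the two-stage chain, whatever the state, a slot is irregular with probability at most $q^{O(1)}e^{-\epsilon^2\lambda/3}$. From any $Y(0)$, this chain and the original one can be coupled to agree for $n$ slots, except with probability $nq^{O(1)}e^{-\Omega(\lambda)}$.*

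We next show that the errors are small on average, even when $B_t$ is not.

**Lemma 4.2.** *There is a function $L$ with $0\le L\le2V/\lambda$ such that, in the two-stage chain,*
$$\mathbb E\{L(X(t+1))-L(X(t))+\eta_t\mid X(t)\}\le117\epsilon .$$

*Proof.* Write $\Delta$ for the drift given $X(t)$. The choice of $I_t$ favors heavier schedules, so its expected weight is at least the average weight, and hence at least $W/3$. Each nonempty region of $I_t$ loses a particle with probability at least $1/2$. By (1),
$$\Delta V/\lambda\le-(\tfrac16-p)(M_t+B_t)+2\le-\tfrac17(M_t+B_t)+2.$$

Let $V'$ be $V$ minus the number of nonempty regions. A region of $I_t$ with at least two particles lowers $V'$ by $w_v$ with probability at least $2/3$. By (1), arrivals to a region left nonempty raise $V'$ by at most $3pw_v$ in expectation. For a region left empty, the expected increase is at most $p+p^2/2-(1-e^{-p})\le p^2$. Hence
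$$\Delta V'/\lambda\le-\tfrac23\mathbb E\{b_t(I_t)\mid X(t)\}+3\epsilon(M_t+B_t)+\epsilon.$$
Take $L=(\tfrac32V'+56\epsilon V)/\lambda$. ∎

Call slot $t\ge1$ *locking* if $I_t=\bar I_{t-1}$ and $\eta_{t-1}+\eta_t\le\delta$. The following deterministic lemma is the central step. It shows that a trajectory with small errors must contain a locking slot.

**Lemma 4.3.** *If the slots $0,\dots,n-1$ are regular and none is locking, then*
$$n\le\frac{C_1}{\delta}\,\Gamma,\qquad\text{where }\ \Gamma=q+\sum_{t<n}\eta_t .$$

*Proof.* Put
$$R_t=m_t(I_t),\qquad Q_t=\bar I_t\cap\bar I_{t+1},\qquad d_t=m_t(Q_t).$$
We bound $\sum_td_t$ from both sides. Sums run over $0\le t\le n-2$. All values of $m_t$ are at most $q$, so boundary terms are $O(\Gamma)$.

*Upper bound.* By (3) with $U=\mathcal V$, we have $M_{t+1}=M_t-R_t/2+1+O(\eta_t)$. Hence
$$\sum_tR_t=2n+O(\Gamma). \tag{5}$$
Comparing $I_{t+1}$ with $\bar I_t$ gives
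$$R_{t+1}\ge m_{t+1}(\bar I_t)-\eta_{t+1}\ge M_t-R_t+\tfrac12-O(\eta_t+\eta_{t+1}).$$
Together with (5), this yields
$$\sum_tM_t\le\tfrac72n+O(\Gamma). \tag{6}$$
Next, (4) with $I=I_{t+1}$ gives $m_t(I_{t+1}\setminus I_t)\le m_t(I_t\setminus I_{t+1})+\eta_t$. Therefore
$$\begin{aligned}
R_{t+1}&=\tfrac12m_t(I_t\cap I_{t+1})+m_t(I_{t+1}\setminus I_t)+\tfrac12+O(\eta_t)\\
&\le\tfrac12m_t(I_t\cup I_{t+1})+\tfrac12+O(\eta_t)\\
&\le\tfrac12(M_t-d_t+1)+O(\eta_t).
\end{aligned}$$
Summing, and using (5) and (6), we obtain
$$\sum_td_t\le\tfrac12n+O(\Gamma). \tag{7}$$

*Lower bound.* Let $t\ge7$, and split $Q_t$ according to membership in $I_{t-1},\dots,I_{t-7}$. Each piece $U$ belongs to $\mathcal U$. Let $\kappa_j\le j$ be the number of the sets $I_{t-1},\dots,I_{t-j}$ that contain $U$. Seven applications of (3) give
$$m_t(U)\ge u(U)\sum_{j=0}^62^{-\kappa_j}-\sum_{i=t-7}^{t-1}\eta_i .$$
The sum over $j$ is at least $2-\frac1{64}$. If $U$ meets
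$$G_t=\bar I_{t-1}\cup\bar I_{t-2}\cup\bar I_{t-3},$$
then $\kappa_3\le2$, and this bound improves by $\frac18$. Thus
$$d_t\ge\Big(2-\frac1{64}\Big)u(Q_t)+\frac18u(Q_t\cap G_t)-O\Big(\sum_{i=t-7}^{t-1}\eta_i\Big). \tag{8}$$

Now let $7\le t\le n-4$. Suppose first that $I_{i+1}\ne\bar I_i$ for $i=t,t+1,t+2$. By Lemma A.2, $u(Q_i)\ge\frac14-O(1/q)$ for these $i$. The measures of the four sets
$$\bar I_{t-1},\quad Q_t,\quad Q_{t+1},\quad Q_{t+2}$$
therefore add up to at least $\frac54-O(1/q)$, while their union has measure at most one. The sets that precede $Q_i$ in this list all lie in $G_i$. It follows that
$$\sum_{i=t}^{t+2}u(Q_i\cap G_i)\ge\tfrac14-O(1/q).$$
Since $\frac34(2-\frac1{64})+\frac1{32}>\frac32+\frac1{64}$, inequality (8) gives
$$d_t+d_{t+1}+d_{t+2}\ge\frac32+\frac1{64}-O\Big(\frac1\delta\sum_{i=t-7}^{t+3}\eta_i\Big). \tag{9}$$

Suppose instead that $I_{i+1}=\bar I_i$ for one of these $i$. As slot $i+1$ is not locking, $\eta_i+\eta_{i+1}>\delta$, and (9) holds trivially.

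Summing (9) and comparing with (7) gives $n/64\le O(\Gamma/\delta)$. ∎

To continue an alternation, we need the regions that it covers to stay lightly occupied. The following estimate is proved in Appendix B.2.

**Lemma 4.4.** *Fix $X(0)$ and $I=I(s,\sigma)$, and serve $I,\bar I,I,\bar I,\dots$ regardless of the state. Put*
$$D_t=\epsilon\, m_t(\mathcal V\setminus\{s\})+b_t(\mathcal V\setminus\{s\}).$$
*Then $\mathbb P\{D_t>C_2(\epsilon+D_0)+\delta\}\le2^{-\delta\lambda}$ for every $t$.*

We can now show that a small backlog is followed by a long period of large backlog. Let $T=\lceil2^{c\lambda}\rceil$.

**Lemma 4.5.** *If $|Y(0)|\le T$, then with probability at least $1/2$ the original chain satisfies $|Y(t)|>T$ for all $T^3\le t\le T^4$.*

*Proof.* In the two-stage chain, let $\tau$ be the first slot that is irregular or locking, and put $\tau_n=\min(\tau+1,n)$. The event $\{t<\tau_n\}$ is determined before $I_t$ is chosen. Lemma 4.2 therefore gives
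$$\mathbb E\sum_{t<\tau_n}\eta_t\le\mathbb EL(X(0))+117\epsilon\,\mathbb E\tau_n .$$
Since $V(Y(0))\le T\log(1+T)$, inequality (1) shows that $\mathbb EL(X(0))=O(T)$. Apply Lemma 4.3 to the first $\tau_n-1$ slots:
$$\mathbb E\tau_n\le1+\frac{C_1}\delta\big(q+O(T)+117\epsilon\,\mathbb E\tau_n\big).$$
Choose $\epsilon\le\delta/(234C_1)$ and let $n\to\infty$. We get $\mathbb E\tau=O(T/\delta)$.

Consider the following events.

- (a) $\tau<T^2$.
- (b) The two chains agree, and all slots are regular, up to slot $T^4$.
- (c) Every region receives at most $T^4$ particles in slots $0,\dots,T^4$, and more than $T$ in slots $T^2,\dots,T^3-1$.
- (d) For every $t_0\le T^4$, start from $X(t_0)$ and force the alternation $I_{t_0},\bar I_{t_0},\dots$, using the same arrivals and service variables (Appendix A). This process satisfies $D_t\le C_2(\epsilon+D_{t_0})+\delta$ for all $t_0\le t\le T^4$.

Event (a) fails with probability $O(1/(\delta T))$. Event (b) is controlled by Lemma 4.1. Event (c) fails with probability $O(q/T^2)$ by Chebyshev's inequality, because $1/T\le p\le\epsilon$. Event (d) fails with probability $O(T^82^{-\delta\lambda})$, by Lemma 4.4 and a union bound. For $c$ small and then $C$ large, all four hold with probability at least $1/2$. Assume that they do.

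Slot $\tau$ is then locking. Let $t_0=\tau-1$, and let $s$ be the region outside $I_{t_0}\cup I_\tau$. The regions of $I_\tau$ are not served in slot $t_0$, so $b_{t_0}(I_\tau)\le b_\tau(I_\tau)$. Hence
$$\epsilon+D_{t_0}\le\eta_{t_0}+\eta_\tau\le\delta .$$
By (c), and since $c$ is small compared with $\delta$, we have $w_s\le\log(1+T+T^4)\le\delta\lambda$ up to slot $T^4$. With (d), this shows that $\eta_t=O(\delta)$ whenever the schedules in slots $t_0,\dots,t-1$ have alternated, whatever $I_t$ may be.

We prove by induction that the alternation continues. Suppose it holds through slot $t$, where $\tau\le t<T^4$. Write $I=I_t$, so that $I_{t-1}=\bar I$, and let $J\ne\bar I$ be any schedule. Put $Q=I\cap J$ and $Q'=\bar I\cap\bar J$. By Lemma A.2,
$$u(Q')=u(Q)+O(1/q),\qquad u(Q)\ge\tfrac14-O(1/q).$$
In every slot $i$,
$$m_i(\bar I)-m_i(J)=m_i(Q')-m_i(Q)+O(1/\lambda).$$
So (4) in slot $t-1$ gives $m_{t-1}(Q')\ge m_{t-1}(Q)-O(\delta)$. Of the slots $t-1$ and $t$, the set $Q'$ is served only in the first and $Q$ only in the second. By (3),
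$$\begin{aligned}
m_{t+1}(Q')&=\tfrac12m_{t-1}(Q')+2u(Q')+O(\delta),\\
m_{t+1}(Q)&=\tfrac12m_{t-1}(Q)+\tfrac32u(Q)+O(\delta).
\end{aligned}$$
Consequently, for small $\delta$,
$$m_{t+1}(\bar I)-m_{t+1}(J)\ge\tfrac18-O(\delta)>\eta_{t+1}.$$
By (4), $I_{t+1}\ne J$. Thus $I_{t+1}=\bar I$, which completes the induction.

Region $s$ is therefore not served in slots $T^2,\dots,T^4$, and (c) gives the claim. ∎

**Proof of Theorem 3.1, parts 1 and 3.** Run the original chain in steady state, and let $\pi=\mathbb P\{|Y|\le T\}$. For $0\le j<T$, consider the event that $|Y(jT^3)|\le T$ while $|Y(iT^3)|>T$ for all $j<i\le T$. These $T$ events are disjoint. By Lemma 4.5, each has probability at least $\pi/2$. Hence $\pi\le2/T$, which proves part 1.

Since $\mathbb EW\le96\lambda$, the expected number of regions with $Y_v>2^{c\lambda/2}$ is at most $192/c$. With probability at least $1-192/(cj)$, there are at most $j$ of them. The other regions hold at most $q2^{c\lambda/2}\le2^{2c\lambda/3}$ particles in total. Part 3 now follows from part 1, on taking $C\ge192/c$. ∎

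## 5 Concluding remarks

The stability theorem of [2] cannot be supplemented by a general backlog bound that is subexponential in the number of regions. This remains so for symmetric networks with uniform Poisson traffic at light load. The slow behavior arises in the queues themselves, since the served set is sampled exactly in every slot.

Two questions remain open. We do not know whether a superpolynomial bound holds in steady state for symmetric pairwise networks at fixed load. We also do not know whether condensation can occur in the protocol model in a fixed dimension.

## Appendix A: Preliminary results

We use the following form of the Foster–Lyapunov criterion [6, Chapters 11 and 14].

**Lemma A.1.** *Let an irreducible Markov chain on a countable space satisfy $\Delta V\le-f+b$. Here $V,f\ge0$ are finite, $b$ is a constant, and $f$ has finite sublevel sets. Then the chain is positive recurrent, and the stationary mean of $f$ is at most $b$.*

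The only arithmetic fact we need is classical.

**Lemma A.2.** *In the Paley network, $\big||I\cap J|-q/4\big|\le5/4$ whenever $J\notin\{I,\bar I\}$.*

*Proof.* For $s\ne s'$,
$$4|I(s,\sigma)\cap I(s',\sigma')|=\sum_{v\ne s,s'}\big(1+\sigma\chi(v-s)\big)\big(1+\sigma'\chi(v-s')\big).$$
Expand, and use $\sum_v\chi(v)=0$ and $\sum_v\chi(v-s)\chi(v-s')=-1$. ∎

We also use two concentration bounds; see [11, Chapter 2]. Let $0<a\le1$. If $S$ is a sum of independent indicators with $\mathbb ES\le\Lambda$, Chernoff's bound gives
$$\mathbb P\{|S-\mathbb ES|>a\Lambda\}\le2e^{-a^2\Lambda/3}. \tag{10}$$
If $S$ is a sum of $N$ independent copies of a variable $\xi\ge0$ with $\mathbb E2^{\xi/n}\le2$ for some $n\ge1$, Bernstein's bound gives
$$\mathbb P\{|S-\mathbb ES|>aN\}\le2e^{-\Omega(Na^2/n^2)}. \tag{11}$$

Finally, we realize services through independent uniform *service variables* $\omega_v(t)\in(0,1)$. When served in slot $t$, region $v$ loses a particle if $\omega_v(t)\le x_v/(1+x_v)$. Both the number removed and the number left are nondecreasing in $x_v$. So for fixed service times, adding $j$ particles to a region raises all its later queue lengths by between $0$ and $j$. In particular, omitting a service never shortens a later queue.

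## Appendix B: Proof details

### B.1 Proof of Lemma 4.1

Except with probability $2q2^{-\epsilon\lambda}$, we have $w(I_t)\ge\max_Iw(I)-\epsilon\lambda$. This implies (4).

Given $X(t)$ and $I_t$, the regions evolve independently. Compare the probability of $X_v(t+1)=1$ with
$$\mathbf 1\{X_v(t)=1\}\big(1-\tfrac12\mathbf 1\{v\in I_t\}\big)+p .$$
The absolute difference is at most $p^2$ if $X_v(t)=0$, at most $2p$ if $X_v(t)=1$, and at most $\mathbf 1\{v\in I_t\}+p$ otherwise. The sum of these differences is at most
$$\lambda\big(b_t(I_t)+2\epsilon(1+M_t+B_t)\big).$$
Also, $\lambda m_{t+1}(U)$ has conditional mean at most $\Lambda=\lambda(1+M_t+B_t)$. Now (10) with $a=\epsilon$ and a union bound over $\mathcal U$ give (3) with the stated probability.

For the coupling, call an admissible set *ambiguous* if it lies within more than one schedule. Every other admissible set has probability $1/\sum_I2^{w(I)}\le1/Z$ in the two-stage chain. The total variation distance between the two laws of the removed set is thus at most the two-stage probability of an ambiguous set. This is at most
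$$\max_I\sum_{J\ne I}2^{-w(I\setminus J)} .$$
By Lemma A.2, $|I\setminus J|\ge(q-5)/4$. The expected number of regions of $I\setminus J$ with an arrival in the current slot is therefore at least $0.24\lambda$. By (10), except with probability $q^{O(1)}e^{-\Omega(\lambda)}$, all these numbers are at least $\lambda/5$. The distance is then at most $2q2^{-\lambda/5}$. Use common arrivals and couple the removed sets optimally in each slot. ∎

### B.2 Proof of Lemma 4.4

Let $X^*(t)$ be the queue length of a region that starts empty and is served in every second slot. Put
$$f_1(x)=2^x-1,\qquad f_2(x)=2^x-1-x .$$
Both vanish at zero and satisfy $f(x-1)\le f(x)/2$ for $x\ge1$. A service thus multiplies their means by at most $3/4$. For one slot of arrivals,
$$\begin{aligned}
\mathbb Ef_1(x+A)&=e^pf_1(x)+e^p-1,\\
\mathbb Ef_2(x+A)&=f_2(x)+(e^p-1)f_1(x)+e^p-1-p .
\end{aligned}$$
For small $p$ it follows that $\mathbb Ef_1(X^*(t))=O(p)$ and $\mathbb Ef_2(X^*(t))=O(p^2)$, uniformly in $t$. Hence
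$$\mathbb EX^*(t)=O(p),\qquad\mathbb E\big[X^*(t)\mathbf 1\{X^*(t)\ge2\}\big]=O(p^2).$$

Write $\lambda D_t=\sum_{v\ne s}g(X_v(t))$, where $g(0)=0$, $g(1)=\epsilon$, and $g(x)=\log(1+x)$ for $x\ge2$. We have
$$2^{g(x)}\le1+\epsilon\mathbf 1\{x=1\}+x\mathbf 1\{x\ge2\}.$$
By monotonicity, $X_v(t)$ is dominated by $X_v(0)+X^*(t)$. Since $p\le\epsilon$, we obtain
$$\mathbb E2^{g(X_v(t))}\le\begin{cases}1+O(\epsilon p),&X_v(0)=0,\\ 1+O(\epsilon),&X_v(0)=1,\\ 1+X_v(0)+O(p),&X_v(0)\ge2.\end{cases}$$
In each case the logarithm is $O(\epsilon p+g(X_v(0)))$. The regions are independent, so $\mathbb E2^{\lambda D_t}\le2^{C_2\lambda(\epsilon+D_0)}$. Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3.4

**The network.** Let $r$ be a large power of two, and put
$$n=r-1,\qquad k=r^3,\qquad N=k^8,\qquad\mathcal S=\mathbb F_r^*\subset\mathbb F_k .$$
The regions are the triples $(P,j,i)\in\mathbb F_k^2\times\mathcal S\times\{1,\dots,N\}$. We call $P$ the *point* and $j$ the *label*. The $N$ regions with a given point and label form a *cell*. Here $K=r^{30}n$, so $n^{31}\le K\le r^{31}$.

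For each line $\ell$ of $\mathbb F_k^2$ with slope $s\in\mathcal S$, define the *line set*
$$I(\ell)=\{(P,j,i):P\in\ell,\ j\ne s\}.$$
Two regions conflict unless some line set contains both. The conflict graph is preserved by translations of the plane, by permutations of $i$, and by the maps $((x,y),j,i)\mapsto((x,\gamma y),\gamma j,i)$ with $\gamma\in\mathcal S$. It is therefore vertex-transitive.

A *block* is the set of all regions over some $n^2$ points. Every independent set lies in a line set or in a block, by the usual clique argument for nets [4]:

- If it has only one point, it lies in a block.
- If it has at least two points, all on a line $\ell$, then it lies in $I(\ell)$.
- Otherwise every line misses one of its points. The points on that line are joined to the missed point by distinct slopes in $\mathcal S$, so there are at most $n$ of them. All its points lie on $n$ lines through any one of them, so there are at most $n^2$ in total.

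In particular $\mu=k(n-1)N$. Load $\rho$ corresponds to $p=\alpha/k$, where $\alpha=\rho(n-1)/n\le1/4$. For large $r$ we have $\log T\le\alpha n/40$.

**A single region.** Let $\psi(t)$ be the mean weight in slot $t$ of a region that is never served. For $t<T$,
$$\psi(t)\le\log(1+pT)\le\alpha n/40 .$$
For $0\le d<k$, let $\phi_d(t)$ be the mean weight in slot $t$, before service, of a region served in the slots congruent to $t+d$ modulo $k$.

If $t<k$, then $\phi_d(t)=\phi_0(t)=\psi(t)$ for a region that has not yet been served. For one that has,
$$\phi_d(t)\le\phi_0(t)-p/8. \tag{12}$$
Indeed, with probability at least $pe^{-\alpha}/2$, its only arrival came in slot $0$ and was removed.

For $t\ge k$ we claim that
$$\phi_d(t)\le\phi_0(t)-pd/8. \tag{13}$$
Let $\xi$ be the queue length in slot $t-d$ of a region with offset $0$, and let $\zeta$ be an independent Poisson variable with mean $pd$. In slot $t$ this region's queue length is distributed as $\xi+\zeta$.

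Now take a region with offset $d$, and omit any service in its first $d$ slots. Shifting time by $d$, its queue length in slot $t$ is distributed as $\xi'$, the value that $\xi$ would take with $\zeta$ extra particles at the start. By monotonicity, $\xi'\le\xi+\zeta$. Moreover, $\xi'=0$ and $\xi+\zeta=1$ on the following event: $\zeta=1$, no other particle arrives before the first service, that service removes the extra particle, and $\xi=0$.

The first three conditions have probability at least $pd\,e^{-2\alpha}/2\ge pd/4$. Given these, the region is empty after its first service. Its queue lengths at later services are then stochastically increasing, so the removal probabilities are nondecreasing. The first $j$ of them sum to at most the expected number $j\alpha$ of arrivals, so each is at most $\alpha$. The region is thus nonempty at any later service with probability at most $2\alpha\le1/2$. Since its queue does not decrease between slots $t-d$ and $t$, we get $\xi=0$ with conditional probability at least $1/2$. This proves (13).

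**An auxiliary process.** In each slot, this process picks an *eligible* line set with probability proportional to $2^w$ and serves it. Eligibility is defined as follows.

- In slot $0$, all line sets are eligible. Let $s$ be the slope chosen.
- In slots $1,\dots,k-1$, the unused lines of slope $s$ are eligible.
- In slot $t\ge k$, only the line used in slot $t-k$ is eligible.

Regions with label $s$ are never served.

Each cell follows one of $k+1$ deterministic service patterns. Under any fixed pattern its regions are independent, and $\mathbb E2^{w_v}\le1+pT\le2^n$. By Jensen's inequality, (11) applies with $a=k^{-3}$ and gives failure probability $e^{-\Omega(n^4)}$. There are $2^{O(n)}$ choices of cell, pattern and slot $t<T$. So with probability $1-o(1)$, every cell weight in every slot is within $Nk^{-3}$ of the mean for the pattern it follows. Assume this from now on.

Call the blocks and the ineligible line sets *rivals*. We first compare weights with each cell replaced by its mean. An eligible set has weight $k(n-1)N\phi_0$.

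- An ineligible line of slope $s$ falls short of this by at least $k(n-1)Np/8$, by (12) and (13).
- For $t\ge1$, a line of another slope meets each line of slope $s$ once. At each point it has one cell with label $s$ and $n-2$ others. It falls short by
$$N\Big[(n-2)\sum_d(\phi_0-\phi_d)-k(\psi-\phi_0)\Big].$$
For $t<k$ this is at least $N(n-2)p/8$. For $t\ge k$ it is at least
$$N\alpha\big[(n-2)(k-1)/16-kn/40\big]\ge N\alpha kn/40 .$$
- A block has weight at most $n^2N((n-1)\phi_0+\psi)\le2n^3N\phi_0$. Here we use $\psi=\phi_0\ge p/8$ for $t<k$, and $\phi_0\ge p(k-1)/8\ge\psi/n$ for $t\ge k$. So a block falls short by at least $k(n-1)Np/16$.

Each of these sets has at most $kn$ cells. Passing to actual weights thus changes a difference by at most $2nN/k^2=o(Np)$. For large $r$, every eligible set therefore outweighs every rival by at least $Np=\alpha k^7$.

**Coupling.** Two distinct line sets intersect inside a block. So an admissible set that lies in no rival lies in exactly one eligible set. Both the auxiliary process and random admissible-set scheduling give equal probability to all such sets. Under either law, the remaining admissible sets have total probability at most
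$$\big(nk+k^{2n^2}\big)2^{-\alpha k^7}=o(1/T).$$
The two processes can thus be coupled to agree for $T$ slots with probability $1-o(1)$.

On that event, the $K/n\ge K^{30/31}$ regions with label $s$ have no departure. The arrivals to each label in these slots are Poisson with mean $\alpha kNT$, and all $n$ of these counts exceed $T$ with probability $1-o(1)$. ∎
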